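# Monotone B-Spline Smoothing Is Optimal Curve by Curve, With or Without Outliers

Claude

*Autonomous unpublished manuscript*

The theory of monotone spline smoothing has mostly shown that the constraint does no harm. We determine what it gains. For the monotone quadratic B-spline fit under $L_1$ or quantile loss, we prove a finite-sample pointwise error bound that holds for every nondecreasing curve when an adversary replaces a fraction $\varepsilon$ of the data. The design and knots are nearly uniform, and the error densities are bounded, and bounded below near 0. For Hölder smoothness $1\le s\le3$, small $\varepsilon$, and a suitable number of knots, the bound matches, up to a constant, a lower bound for normal errors at each individual curve and point. Continuous monotone piecewise polynomials do the same for $s>3$. For fixed $\varepsilon$, random sampling, positive error densities, and any knots whose mesh tends to 0, the fit has exactly the smallest asymptotic maximum bias among consistent estimators, at every continuous monotone curve and every interior point. We also give knot selectors for the quadratic fit when either $\varepsilon$ or the smoothness is unknown.

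KEY WORDS: Adversarial contamination; Breakdown point; B-spline; Least absolute deviation; Local minimax rate; Maximum bias; Monotone smoothing.

## 1. INTRODUCTION

Many regression curves are known in advance to be monotone, and it is natural to build that knowledge into a smoother. The constraint is widely believed to stabilize the fit. It is harder to say by how much, and whether some other method could make better use of the same information.

He and Shi (1998) proposed minimizing the sum of absolute residuals over monotone quadratic splines, which is a linear program. They proved optimal rates of convergence when the true curve has a strictly positive derivative and the errors are identically distributed. Their proof shows that the constrained and unconstrained fits eventually coincide, so it cannot reveal any advantage of the constraint. Worst-case rates over a Hölder class of order at least 1 cannot reveal one either, because monotonicity does not change them.

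In this article we examine one curve at a time, and we allow part of the sample to be corrupted. There are two main findings.

First, under regularity conditions on the design, knots, and errors, the fit obeys two error bounds at once. One is the bound for an unconstrained spline, and the other is the bound for isotonic regression. With a suitable number of knots and a small contamination fraction, the smaller of the two is the local minimax rate at the given curve and point (Theorems 1 and 2). The same fit therefore attains $n^{-2/5}$ on a twice differentiable slope and $n^{-1/2}$ on a plateau. The quadratic fit covers smoothness $1\le s\le 3$, and continuous piecewise polynomials cover the higher orders.

Second, suppose that a fixed fraction of a random sample is corrupted and that the error densities are positive. If the knot mesh tends to 0, then no consistent estimator has a smaller asymptotic maximum bias than the monotone spline, at any continuous monotone curve or interior point (Theorem 3). This comparison involves no unspecified constant. For the median and a uniform design, the asymptotic breakdown point at $x$ is $\min(x,1-x)/2$. Without the shape assumption, every consistent estimator has asymptotic breakdown point 0.

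Several lines of earlier work are related. For least squares splines, Meyer (2008) showed that shape constraints preserve the mean squared rate. Shen and Wang (2011), Wang and Shen (2013), and Lebair and Shen (2015) obtained sup-norm bounds from uniform Lipschitz properties. These are global bounds for uncontaminated data. Optimality at individual curves was established by Cator (2011) for isotonic least squares, and by Cai, Low, and Xia (2013) for confidence intervals, under a shape assumption alone. We use their two-point notion of local optimality.

On robustness, Álvarez and Yohai (2012) studied the influence function and breakdown point of isotonic M estimates. Zhao and Wan (2024) and Li and Neykov (2026) obtained worst-case rates over function classes under adversarial contamination. Theorem 3 is a nonparametric counterpart of Huber's (1964) result on the bias of the median. Its lower bound uses the indistinguishability argument found in Donoho and Liu (1988) and He and Simpson (1993). To our knowledge, neither of our two optimality properties has been shown before for a shape-constrained smoother.

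Section 2 describes the fits, and Section 3 states the main results. Section 4 treats knot selection and gives examples. The proofs are in the Appendix.

## 2. MONOTONE SPLINES AND CONTAMINATED SAMPLES

Fix $\tau\in(0,1)$. The clean sample follows
$$y_i=g(x_i)+u_i,\qquad i=1,\dots,n,\tag{1}$$
where $g$ is nondecreasing on $[0,1]$ and the $u_i$ are independent, with distribution functions $F_i$ satisfying $F_i(0)=\tau$.

An *$\varepsilon$-contamination* is a sample $(x_i',y_i')$ that differs from the clean one in at most $\varepsilon n$ pairs. The replacements may depend on the entire clean sample and may be randomized. The fit $\hat g$ is any solution of
$$\sum_{i=1}^n\rho_\tau\{y_i'-f(x_i')\}=\text{minimum over } f\in\mathcal S,\qquad \rho_\tau(r)=r\{\tau-I(r<0)\}.\tag{2}$$

Let $0=t_0<\dots<t_k=1$ be the knots. We call $I_j=[t_{j-1},t_j)$ a cell, with the last cell closed. The class $\mathcal S$ is one of the following:

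* $\mathcal Q$, the nondecreasing, continuously differentiable quadratic splines of He and Shi. Here we set $p=2$.
* $\mathcal P_p$, the nondecreasing continuous functions that are polynomials of degree at most $p$ on each cell, where $p\ge1$.

A minimizer always exists in $\mathcal Q$. One exists in $\mathcal P_p$ whenever each cell contains $p+1$ distinct $x_i'$. Our bounds apply to all minimizers.

Each class consists of the functions
$$f=\beta_0+\sum_{j\ge1}\beta_jr_j,\qquad \beta_j\ge0\quad(j\ge1).\tag{3}$$
Here the *ramp* $r_j$ increases from 0 to 1 across a *transition interval* of at most two cells and is constant on either side. In $\mathcal Q$, with B splines $B_0,\dots,B_{k+1}$, the ramp $r_j=\sum_{l\ge j}B_l$ is the I spline of Ramsay (1988). In $\mathcal P_p$, it is any member of the class that rises from 0 to 1 across $I_j$. Both endpoints of the transition interval are nondecreasing in $j$. We put $r_0=1$, with transition interval $\{0\}$.

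By convexity, there are numbers $\psi_i$, with $\psi_i+\tau$ between $I\{y_i'<\hat g(x_i')\}$ and $I\{y_i'\le\hat g(x_i')\}$, such that
$$\sum_i\psi_i\,(f-\hat g)(x_i')\ge0\qquad\text{for all }f\in\mathcal S.\tag{4}$$
Hence $\sum_i\psi_ir(x_i')\ge0$ for every ramp $r$. Equality holds for $r_0$ and for every ramp that has a positive coefficient in $\hat g$.

## 3. SOME OPTIMALITY RESULTS

Write $h=1/k$. We use the following conditions, in which $0<c_0\le1$.

C1. The design and knots are nonrandom, with $c_0h\le t_j-t_{j-1}\le h/c_0$. Every subinterval of $[0,1]$ of length $w\ge\log n/(c_0n)$ contains between $c_0nw$ and $nw/c_0$ of the $x_i$.

C2. Each $F_i$ has a density that is at most $1/c_0$ everywhere and at least $c_0$ on $[-c_0,c_0]$.

C3. The curve $g$ belongs to $\mathcal M(s,B)$ for some $1\le s\le p+1$ and $B>0$. This is the class of nondecreasing functions with $[g]_s\le B$, where $[g]_s$ is the Hölder constant of order $s-m$ of $g^{(m)}$ and $m=\lceil s\rceil-1$.

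The errors need not be identically distributed or have any moments. The letters $c$ and $C$ denote positive constants that depend only on $c_0$ and $p$, and also on $s$ and $B$ when C3 is assumed. For a confidence parameter $\nu\ge2$, put
$$\lambda(w)=\frac{\varepsilon}{w}+\Big(\frac{\nu}{nw}\Big)^{1/2}.$$
This is the accuracy of a sample quantile computed from a window of length $w$.

**Theorem 1.** Assume C1, C2, and $nh\ge C\log n$. Let $g$ be any nondecreasing function, let $b=\min_{f\in\mathcal S}\|f-g\|_\infty$, and fix $x\in[0,1]$. Each of the following holds with probability at least $1-e^{-\nu}$, simultaneously for all $\varepsilon$-contaminations.

(a) If $b+\lambda(h)\le c$, then $|\hat g-g|\le C\{b+\lambda(h)\}$ throughout the cell containing $x$.

(b) If $w\ge Ch$ is given and $\delta=\lambda(w)+bh/w\le c$, then
$$g(x-w)-C\delta\le\hat g(x)\le g(x+w)+C\delta.$$
The first inequality is asserted when $x-w\ge0$, and the second when $x+w\le1$.

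Part (b) does not require $\varepsilon/h$ to be small. It applies even when the adversary controls every observation in many consecutive cells.

*Remark 1.* Take $\varepsilon=0$, $s=2$, $\nu=3\log n$, and $k\asymp(n/\log n)^{1/5}$. Part (a), Lemma A.4, and the Borel–Cantelli lemma give $\|\hat g-g\|_\infty=O\{(\log n/n)^{2/5}\}$ almost surely. No lower bound on $g'$ is needed, as He and Shi anticipated.

To describe the best possible accuracy, let $h_*$ solve $h_*^s=\lambda(h_*)$, so that
$$h_*^s\asymp(\nu/n)^{s/(2s+1)}+\varepsilon^{s/(s+1)}.$$
With $\inf\emptyset=\infty$, define
$$R_+=\inf_{0<w\le1-x}\{g(x+w)-g(x)+\lambda(w)\},\qquad R_-=\inf_{0<w\le x}\{g(x)-g(x-w)+\lambda(w)\},$$
and
$$R(g,x)=\min\{h_*^s,\ \max(R_+,R_-)\}.\tag{5}$$

**Theorem 2.** Assume C1–C3 and $\varepsilon+\nu/n\le c$, and fix $x\in[0,1]$.

(a) If $k=\lceil1/h_*\rceil$, then with probability at least $1-e^{-\nu}$,
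$$|\hat g(x)-g(x)|\le CR(g,x)\quad\text{for all }\varepsilon\text{-contaminations}.$$

(b) Let the errors be normal with variance 1. There is a curve $g_1\in\mathcal M(s,2B)$, with $1/2\le R(g_1,x)/R(g,x)\le3/2$, that has the following property. For every estimator of the value at $x$, the error is at least $cR(g,x)$ with probability greater than $e^{-\nu}$, under $g$ or under $g_1$, for some $\varepsilon$-contamination of the responses.

Thus an estimator that is told the error distribution, and that the curve is either $g$ or $g_1$, can improve on the spline over this pair by at most a constant factor. The number of knots does not depend on $x$ or on the particular $g$, and no logarithmic factor is lost.

We now hold $\varepsilon$ fixed and obtain an exact result. Let the clean pairs be iid, with $x_i$ drawn from a distribution $G$ that has a positive density on $[0,1]$. Suppose that $g$ is continuous and nondecreasing, and that the conditional error distributions satisfy C2 for some $c_0$. Fix $x\in(0,1)$. We call an estimator $T_n$ *consistent* if, on clean samples, it converges in probability to $g(x)$ under every such model with infinitely differentiable $g$.

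Let $F(z\mid v)=P(y_i\le z\mid x_i=v)$, and define
$$D_+(z)=\int_x^1\{F(z\mid v)-\tau\}_+\,dG(v),\qquad D_-(z)=\int_0^x\{\tau-F(z\mid v)\}_+\,dG(v).$$

**Theorem 3.** In this sampling model, let $h_n\to0$.

(a) If $D_+(z)>\varepsilon$, then with probability tending to 1, $\hat g(x)\le z$ for every $\varepsilon$-contamination and every knot sequence of mesh at most $h_n$.

(b) If $D_+(z)<\varepsilon$ and $T_n$ is any consistent estimator, then $P(T_n>z)\to1$ under some $\varepsilon$-contamination of the responses.

The same statements hold for $D_-$, with $\hat g(x)\ge z$ in (a) and $T_n<z$ in (b).

The knots in (a) may be chosen from the contaminated data, and there may be any number of them. Taking $\varepsilon=0$ shows that the fit is itself consistent.

When the error densities are positive everywhere, $D_+$ is continuous and strictly increasing on $[g(x),\infty)$. The root of $D_+(z)=\varepsilon$, when there is one, is then the limit of the largest value to which the fit can be driven. Every consistent estimator can be driven at least that far. Letting $z\to\pm\infty$ shows that the fit has asymptotic breakdown point
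$$\varepsilon^*(x)=\min[\tau G(x),\ (1-\tau)\{1-G(x)\}],\tag{6}$$
and that no consistent estimator has a larger one.

*Remark 2.* Suppose that $T_n$ is consistent for all smooth curves, whether monotone or not. The proof of (b) then applies to every $z$ and every $\varepsilon>0$. The positive breakdown point in (6) is therefore impossible without the shape assumption.

## 4. KNOT SELECTION AND EXAMPLES

The number of knots in Theorem 2 depends on $s$ and $\varepsilon$. Either one can be left unknown. Let $\hat g_l$ be the fit in $\mathcal Q$ with $2^l$ equal cells, and set $\nu=5\log n$.

*Rule 1 ($\varepsilon$ unknown).* Let $l_1$ be the largest $l$ with $2^{-l}\ge(\nu/n)^{1/(2s+1)}$. Choose the smallest $l\ge l_0$ such that either $l=l_1$ or $\|\hat g_{l+1}-\hat g_l\|_\infty>A2^{-ls}$.

*Rule 2 ($s$ and $B$ unknown).* Choose the smallest $l\ge0$ such that, for every interval $J\subset[0,1]$ of length $w\ge n^{-1/2}$,
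$$\Big|\sum_{x_i'\in J}[I\{y_i'<\hat g_l(x_i')\}-\tau]\Big|\le Anw\lambda(w).\tag{7}$$
If there is no such $l$, take $l=0$.

The first rule follows the comparison principle of Lepski (1991). The second is a multiscale sign criterion of the kind used by Dümbgen and Johns (2004).

**Theorem 4.** Assume C1–C3 with $1\le s\le3$, $\varepsilon\le c$, and $n\ge C$. Let $A$ and $l_0$ be sufficiently large constants, depending on $c_0$ and $B$ in Rule 1 and only on $c_0$ in Rule 2. (The constants $c$ and $C$ may depend on them.) For either rule, with probability at least $1-1/n$, the selected fit satisfies
$$|\hat g(x)-g(x)|\le CR(g,x)$$
for all $x\in[0,1]$ and all $\varepsilon$-contaminations, where $R$ is computed with $\nu=5\log n$.

*Example 1 (Flat Point).* Suppose that $|g(v)-g(x)|\asymp|v-x|^\beta$ near an interior point $x$, and let $\sigma=\max(s,\beta)$. Then
$$R(g,x)\asymp(\nu/n)^{\sigma/(2\sigma+1)}+\varepsilon^{\sigma/(\sigma+1)}.$$
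Monotonicity improves on the smoothing rate exactly when $\beta>s$.

*Example 2 (Plateau).* If $g$ is constant near an interior point $x$, then $R(g,x)\asymp(\nu/n)^{1/2}+\varepsilon$. This is the rate for a single contaminated quantile. The fit attains it without knowing where the plateau is.

*Example 3 (Slope).* Take $\tau=1/2$, a uniform design, and $g'(x)>0$. Let the errors have a common continuous density with value $d_0$ at 0. By Theorem 3, the maximum bias is $\{2\varepsilon g'(x)/d_0\}^{1/2}\{1+o(1)\}$ as $\varepsilon\to0$.

For $s>1$, this exceeds the order $\varepsilon^{s/(s+1)}$ in Theorem 2. The two results are compatible, because Theorem 2 keeps $k$ bounded when $\varepsilon$ is fixed. Theorem 3(b) shows that any such improvement must give up consistency at some smooth monotone curves.

Our results concern pointwise and uniform error. They do not establish optimal integrated error under contamination, and they do not cover the full class of twice continuously differentiable monotone cubic splines.

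## APPENDIX: PROOFS

Put $\psi_i^0=\psi_i$ if the $i$th pair is unaltered, and $\psi_i^0=I\{y_i<\hat g(x_i)\}-\tau$ otherwise. Write $\Phi_i=F_i-\tau$ and $\|f\|_j=\sup_{I_j}|f|$. The reflection $(x,y,\tau)\mapsto(1-x,-y,1-\tau)$ preserves both spline classes and exchanges upper and lower bounds. We therefore prove only one side of each two-sided statement.

The first lemma holds for arbitrary data and knots.

**Lemma A.1.** Suppose that $\hat g(x)>z$. There is a ramp $r$, possibly $r_0$, with transition interval $[a,a']$ such that $a\le x$ and $\hat g>z$ on $[a',1]$. Moreover, for every ramp $\tilde r$ whose transition interval lies to the right of $a'$,
$$\sum_i\psi_i^0\,(r-\tilde r)(x_i)\le\varepsilon n.$$

*Proof.* Represent $\hat g$ as in (3). Let $j$ be the first index with $\beta_0+\dots+\beta_j>z$, and take $r=r_j$. On $[a',1]$ the ramps $r_0,\dots,r_j$ all equal 1, so $\hat g>z$ there. If $j\ge1$ and $x\le a$, then $\hat g(x)\le\beta_0+\dots+\beta_{j-1}\le z$, which is false. Hence $a\le x$.

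Either $j=0$ or $\beta_j>0$, so (4) gives $\sum_i\psi_i(r-\tilde r)(x_i')\le0$. Because $0\le r-\tilde r\le1$, restoring one clean pair raises this sum by at most $(1-\tau)+\tau=1$. ∎

Under C1 and $nh\ge C\log n$, every polynomial $q$ of degree at most $p$ satisfies
$$c\|q\|_j^2\le(nh)^{-1}\sum_{x_i\in I_j}q(x_i)^2\le C\|q\|_j^2.\tag{A.1}$$
Indeed, Markov's inequality for polynomials shows that $|q|\ge\|q\|_j/2$ on a subinterval occupying a fixed fraction of the cell.

For nonnegative numbers $\xi_1,\dots,\xi_k$, let $M\xi(j)$ be their largest average over a run of consecutive indices containing $j$. The next lemma bounds a constrained projection by this maximal function. Passenbrunner and Shadrin (2014) proved such a bound for unconstrained spline projections. The passage through the faces of the cone follows Shen and Wang (2011), and the decay estimate is of the type given by Demko (1977).

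**Lemma A.2.** Assume (A.1), and let $\langle f,\tilde f\rangle=(nh)^{-1}\sum_i\omega_if(x_i)\tilde f(x_i)$, where $c_0\le\omega_i\le1/c_0$. Let $\Xi$ be a linear functional on the span of $\mathcal S$ with $|\Xi(f)|\le\sum_j\xi_j\|f\|_j$. If $f_0,f_1\in\mathcal S$ and
$$\langle f_1-f_0,f-f_1\rangle\ge\Xi(f-f_1)\qquad\text{for all }f\in\mathcal S,$$
then $\|f_1-f_0\|_j\le C\,M\xi(j)$ for every $j$.

*Proof. Step 1: reduction to a linear problem.* Let $\mathcal S'$ be the polyhedral cone generated by $\pm1$ and the ramps that occur in $f_0$ and $f_1$. For $0\le\theta\le1$, let $f_\theta$ minimize $\frac12\langle f-f_0,f-f_0\rangle-\theta\Xi(f)$ over $\mathcal S'$. This path joins $f_0$ to $f_1$. It is continuous, being the projection of an affine path onto $\mathcal S'$.

At each $\theta$, the projection onto $\mathcal S'$ equals the projection onto the span of one of finitely many faces. The path is therefore piecewise affine. On each piece its derivative $e$ lies in a space $V$ spanned by 1 and some of the ramps, and
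$$\langle e,\phi\rangle=\Xi(\phi)\qquad(\phi\in V).$$
It suffices to prove that $\|e\|_j\le C\,M\xi(j)$, with $C$ independent of $V$.

*Step 2: a local basis.* Choose one of the ramps spanning $V$ for each index that occurs. List them in order, with 1 at the beginning and 0 at the end, and take successive differences. In $\mathcal P_p$, two distinct ramps may share an index. In that case, insert their difference, scaled to have sup norm 1, between the two functions that overlap on that cell.

This gives a basis $(\phi_a)$ of $V$ with $|\phi_a|\le1$. The support of $\phi_a$ is an interval of $\ell_a$ cells, and consecutive supports overlap. Each cell lies in at most three supports. Two distinct supports share at most two cells, and share none if their indices differ by more than 2.

The Gram matrix $\Gamma$ is thus banded, with off-diagonal entries bounded by $C$. It also satisfies
$$\alpha^T\Gamma\alpha\ge c\sum_a\ell_a\alpha_a^2.\tag{A.2}$$
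In $\mathcal Q$, this follows from (A.1) and the local stability of the B-spline basis (Schumaker 1981), because the $\phi_a$ are sums over disjoint blocks of at least $\ell_a/3$ B splines. In $\mathcal P_p$, put $f=\sum_a\alpha_a\phi_a$. The coefficient of a successive difference equals the value of $f$ at $\ell_a/2$ or more knots. The coefficient of a function inserted on $I_j$ is at most $2\|f\|_j$ in absolute value. Thus (A.1) again gives (A.2).

*Step 3: decay of the inverse.* Let $\Gamma'$ be a principal submatrix of $\Gamma$, and let $E=\mathrm{diag}(e^{\pm\gamma a})$. Conjugation by $E$ leaves the diagonal unchanged, so $\|E\Gamma'E^{-1}-\Gamma'\|\le C\gamma$ for $0<\gamma\le1$. For a small fixed $\gamma$, (A.2) gives $\|E\Gamma'^{-1}E^{-1}\|\le C$. Hence
$$|(\Gamma'^{-1})_{ad}|\le Ce^{-\gamma|a-d|}.\tag{A.3}$$

Let $\pi$ be column $a_0$ of $\Gamma^{-1}$. We claim that
$$|\pi_a|\le Ce^{-\gamma|a-a_0|}/\ell_d\quad\text{for every }d\text{ between }a_0\text{ and }a\text{, inclusive}.\tag{A.4}$$
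For $\ell_d\le4$, this is (A.3). In general, row $d$ of the equation defining $\pi$, together with $\Gamma_{dd}\ge c\ell_d$ and (A.3), gives
$$|\pi_d|\le Ce^{-\gamma|d-a_0|}/\ell_d.$$
Now suppose that $\ell_d>4$ and, say, $a>d\ge a_0$. No basis function before $\phi_d$ overlaps one after it. The entries of $\pi$ beyond $d$ therefore solve a principal subsystem with right side $(-\pi_d\Gamma_{ad})_{a>d}$. By (A.3), $|\pi_a|\le C|\pi_d|e^{-\gamma(a-d)}$. This proves (A.4).

*Step 4: summation.* Let $I_j$ lie in the support of $\phi_{a_0}$. The supports with indices between $a_0$ and $a$ cover a run of at most $\sum_d\ell_d$ cells that contains $I_j$. Hence $|\Xi(\phi_a)|\le M\xi(j)\sum_d\ell_d$. The coefficient of $\phi_{a_0}$ in $e$ is $\sum_a\pi_a\Xi(\phi_a)$. By (A.4), its absolute value is at most
$$C\,M\xi(j)\sum_a(|a-a_0|+1)e^{-\gamma|a-a_0|}\le C\,M\xi(j).$$
At most three coefficients contribute on $I_j$. ∎

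Next define
$$Z_j=\sup_{q,\tilde q}\Big|\sum_{x_i\in I_j}\big[I\{y_i<q(x_i)\}-F_i\{q(x_i)-g(x_i)\}\big]\tilde q(x_i)\Big|,\qquad \zeta_j=\frac{Z_j+p+1}{nh},$$
where $q$ and $\tilde q$ are polynomials of degree at most $p$ and $\|\tilde q\|_j\le1$. These quantities depend only on the clean sample. Almost surely, no polynomial of degree at most $p$ passes through $p+2$ clean points. Consequently, for every contamination and every $f$ in the span of $\mathcal S$,
$$\Big|\sum_{x_i\in I_j}\big[\psi_i^0-\Phi_i\{(\hat g-g)(x_i)\}\big]f(x_i)\Big|\le nh\,\zeta_j\|f\|_j.\tag{A.5}$$

**Lemma A.3.** Under the conditions of Theorem 1, for each $j$ and each $\nu\ge1$,
$$P\big[M\zeta(j)>C\{\nu/(nh)\}^{1/2}\big]\le e^{-\nu}.$$

*Proof.* The sets $\{(x,y):y<q(x)\}$ form a VC class whose dimension depends only on $p$. Each $\tilde q$ is a combination, with bounded coefficients, of $p+1$ fixed polynomials that are bounded on the cell. Symmetrization and the entropy bound for VC classes (van der Vaart and Wellner 1996, chap. 2) give $EZ_j\le C(nh)^{1/2}$.

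Changing one response changes a sum of the $Z_j$ by at most 1. By the bounded differences inequality, the sum over a given run of $L$ cells exceeds
$$CL(nh)^{1/2}+C\{Lnh(\nu+L)\}^{1/2}$$
with probability at most $e^{-\nu-L}$. At most $L$ such runs contain $j$, and $\sum_{L\ge1}Le^{-L}<1$. ∎

**Lemma A.4.** Under C1 and C3, $b\le Ch^s$.

*Proof.* On each cell, the Taylor polynomial $q$ of degree $m$ satisfies $|q-g|\le Ch^s$ and $q'\ge-Ch^{s-1}$.

For $\mathcal P_p$, add a linear function of size $O(h^s)$ to make $q$ strictly increasing. Then apply the affine map of its values that makes it interpolate $g$ at both ends of the cell. This moves every value by $O(h^s)$, and the pieces join to form a member of $\mathcal P_p$.

For $\mathcal Q$, take an unconstrained quadratic spline $f=\sum_j\alpha_jB_j$ with $\|f-g\|_\infty\le Ch^s$ (Schumaker 1981, chap. 6). Markov's inequality applied to $f-q$ gives $f'\ge-Ch^{s-1}$. For $1\le j\le k$,
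$$\alpha_j=f(t_{j-1})+\tfrac12(t_j-t_{j-1})f'(t_{j-1})=f(t_j)-\tfrac12(t_j-t_{j-1})f'(t_j).$$
Thus $\alpha_j$ is within $Ch^s$ of $[g(t_{j-1}),g(t_j)]$. Move it into that interval, and replace $\alpha_0$ and $\alpha_{k+1}$ by $g(0)$ and $g(1)$. The coefficients are now nondecreasing, and the spline has changed by at most $Ch^s$. ∎

### Proof of Theorem 1

It is enough to obtain failure probability $Ce^{-\nu}$, because replacing $\nu$ by a constant multiple changes only the constants.

*Part (a).* Choose $f_0\in\mathcal S$ with $\|f_0-g\|_\infty=b$, and define
$$\Xi(f)=\frac1{nh}\Big[\sum_i\Phi_i\{(\hat g-f_0)(x_i)\}f(x_i)-\sum_i\psi_if(x_i')\Big].$$
By C2 and (A.5), $|\Xi(f)|\le\sum_j\xi_j\|f\|_j$ with $\xi_j=C(b+\varepsilon/h+\zeta_j)$. By (4), $\hat g$ minimizes over $\mathcal S$ the convex function
$$K(f)=\frac1{nh}\sum_i\int_0^{(f-f_0)(x_i)}\Phi_i(z)\,dz-\Xi(f).$$

Let $\tilde\Phi_i$ agree with $\Phi_i$ on $[-c_0,c_0]$ and continue with slope 1 outside. Define $\tilde K$ in the same way as $K$, using $\tilde\Phi_i$ and the same $\Xi$. It is strongly convex, so it has a unique minimizer $f_1$ in the closed cone $\mathcal S$.

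The optimality condition for $f_1$ is the inequality in Lemma A.2. The weight $\omega_i$ is $\tilde\Phi_i(z)/z$ at $z=(f_1-f_0)(x_i)$, or 1 if $z=0$. Therefore
$$\|f_1-f_0\|_j\le C\,M\xi(j).$$

Let $x\in I_{j_0}$. By Lemma A.3 and union bounds, with probability at least $1-Ce^{-\nu}$,
$$M\zeta(j)\le C\Big[\frac{\nu+\min(|j-j_0|,\log n)}{nh}\Big]^{1/2}\quad\text{for all }j.$$
Suppose that $b+\lambda(h)\le c'$ for a small constant $c'$. Because $nh\ge C\log n$, we have $\|f_1-f_0\|_\infty<c_0$ on this event. Then $K=\tilde K$ near $f_1$, so $f_1$ is a strict local minimizer of $K$ on $\mathcal S$. By convexity it is the only minimizer, and $\hat g=f_1$. We conclude that, for all $j$,
$$\|\hat g-g\|_j+\zeta_j\le C\Big[b+\frac\varepsilon h+\Big(\frac{\nu+|j-j_0|}{nh}\Big)^{1/2}\Big].\tag{A.6}$$
Part (a) is the case $j=j_0$.

*Part (b).* Put $\eta=A_0\delta$, where the constant $A_0\ge1$ is chosen below. The condition $\delta\le c$ will ensure that $\eta\le c_0$. Fix a nonrandom ramp $\tilde r$ with transition interval inside $[x+w/2,x+w]$, and write
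$$W_i=1-\tilde r(x_i),\qquad U_i=I(u_i\le\eta)-\tau.$$
Then $EU_i\ge c_0\eta$.

Order the design points from right to left, and apply the maximal inequality to Hoeffding's exponential supermartingale with parameter $4c_0\eta$. With probability at least $1-e^{-\nu}$, simultaneously for all $a'$,
$$\sum_{x_i\ge a'}U_iW_i\ge\frac{c_0\eta}2\sum_{x_i\ge a'}W_i-\frac{\nu}{4c_0\eta}.\tag{A.7}$$

Suppose that $\hat g(x)>z=g(x+w)+\eta$, and take $r$ and $[a,a']$ from Lemma A.1. Because $w\ge Ch$, we have $a'\le x+w/4$. For $a'\le x_i\le x+w$ we have $\hat g(x_i)>g(x_i)+\eta$, and hence $\psi_i^0\ge U_i$. Lemma A.1 now gives
$$\sum_{x_i\ge a'}U_iW_i\le\varepsilon n+N,\qquad N=\Big|\sum_{a\le x_i<a'}\psi_i^0r(x_i)\Big|.\tag{A.8}$$

Put $L=w+(x-a')_+$. If $b+\lambda(h)>c'$, then counting the terms gives
$$N\le Cnh\le Cnh\{b+\lambda(h)\}\le CnL\delta.$$
Otherwise (A.5) and (A.6) apply. The cells in $[a,a')$ have $|j-j_0|\le CL/h$, so
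$$N\le C\{nhb+\varepsilon n+(n\nu L)^{1/2}\}\le CnL\delta.$$

By C1, $\sum_{x_i\ge a'}W_i\ge cnL$. Also $\varepsilon n\le nL\delta$ and $\nu/\eta\le nL\delta$. Combining (A.7) and (A.8) yields $cA_0nL\delta\le CnL\delta$, with constants that do not depend on $A_0$. This is impossible when $A_0$ is large. ∎

### Proof of Theorem 2

*Part (a).* Here $h\asymp h_*$ and $nh\ge cn^{2/3}$. Lemma A.4 and Theorem 1(a) give $|\hat g(x)-g(x)|\le Ch_*^s$.

If $R_+<\infty$, choose $w$ with $g(x+w)-g(x)+\lambda(w)\le2R_+$. If $w<Ch_*$, then $h_*^s\le C\lambda(w)\le CR_+$. Otherwise, because $w\lambda(w)$ is increasing,
$$bh\le Ch_*\lambda(h_*)\le Cw\lambda(w),\tag{A.9}$$
and Theorem 1(b) gives $\hat g(x)-g(x)\le CR_+$. In both cases, $\hat g(x)-g(x)\le C\min(h_*^s,R_+)$. Reflection gives the lower bound. Applying Theorem 1 with $2\nu$ in place of $\nu$ makes the total failure probability at most $e^{-\nu}$.

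*Part (b).* By reflection, assume that $R=R(g,x)=\min(h_*^s,R_+)$. Define $w$ by $\lambda(w)=R/2$, and put $w_0=R^{1/s}$. Then $w_0\le h_*\le w$. We first construct a function $\Delta$, supported on an interval of length at most $3w$, such that
$$\Delta(x)=R,\qquad0\le\Delta\le CR,\qquad[\Delta]_s\le C,\qquad\Delta'\ge-2g'\ \text{ a.e.}\tag{A.10}$$

Let $\chi_0$ be a fixed smooth nondecreasing step, rescaled to equal 0 to the left of $x-w_0$ and 1 to the right of $x$. If $x+2w>1$, take $\Delta=R\chi_0$.

Otherwise, the definition of $R_+$ gives $\Omega=g(x+w)-g(x)\ge R/2$. Let $\chi_1$ be a rescaled smooth nonincreasing step, equal to 1 to the left of $x+w$ and 0 to the right of $x+2w$. Put
$$T(v)=\int_v^1\chi_1g',\qquad U=\frac{R\,T}{T(x)},\qquad\Delta=\chi_0U.$$
Because $T\ge0$ and $T(x)\ge\Omega\ge R/2$, the first and last properties in (A.10) hold.

For the other two we use the following fact. If $|f|\le A_1$ on an interval of length $\ell$, then on any containing interval of length at most $2\ell$,
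$$\ell^i|f^{(i)}|\le C(A_1+[f]_s\ell^s),\qquad0\le i\le m.$$
This follows by subtracting a Taylor polynomial and using the equivalence of norms on polynomials.

Apply the fact to $g-g(x)$, starting from $[x,x+w]$. The product rule gives $[T]_s\le C(\Omega w^{-s}+B)$, and hence $[U]_s\le C(Rw^{-s}+B)\le C$. Next, $0\le U\le R$ on $[x,1]$. Applying the fact to $U$, starting from $[x,x+w_0]$, gives $w_0^i|U^{(i)}|\le CR$ on $[x-w_0,x]\cap[0,1]$. A second use of the product rule completes (A.10).

Now set $g_1=g+\kappa\Delta$ for a small constant $\kappa>0$. Then $g_1\in\mathcal M(s,2B)$ and $\|g_1-g\|_\infty\le R/4$. The latter implies that $|R(g_1,x)-R|\le R/2$. The two curves differ by $\kappa R$ at $x$. Their mean vectors differ in at most $Cnw$ coordinates, each by at most $C\kappa\lambda(w)$.

Suppose first that $\varepsilon/w\le\{\nu/(nw)\}^{1/2}$. The Kullback–Leibler divergence between the clean samples is then at most $C\kappa^2\nu\le\nu/4$. By the Bretagnolle–Huber inequality, every test between them has an error probability of at least $e^{-\nu/4}/4>e^{-\nu}$.

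In the remaining case, couple each pair of responses maximally. The expected number of disagreements is at most $C\kappa nw\lambda(w)\le C\kappa\varepsilon n\le\varepsilon n/4$. With probability at least $3/4$, the adversary can therefore turn the sample from $g$ into the clean sample from $g_1$. Every test then has an error probability of at least $3/8>e^{-\nu}$.

In either case, an estimator with error less than $\kappa R/2$ identifies the curve, and the result follows. ∎

### Proof of Theorem 3

*Part (a).* Because $D_+(z)>0$, the point $d=\sup\{v:g(v)\le z\}$ exceeds $x$. The function $F(z\mid v)-\tau$ is nonnegative for $v<d$ and nonpositive for $v>d$. Its integral over $[x,d]$ with respect to $G$ is therefore $D_+(z)$.

Suppose that $\hat g(x)>z$, and take $n$ so large that $x+2h_n<d-3h_n$. Apply Lemma A.1 with a ramp $\tilde r$ whose transition interval lies in $[d-3h_n,d]$. We have $a'\le x+2h_n$. On $[a',d-3h_n]$, $r-\tilde r=1$ and $\psi_i^0\ge I(y_i\le z)-\tau$. Elsewhere, $r-\tilde r$ vanishes outside two intervals of length at most $3h_n$.

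The uniform law of large numbers over intervals, applied to the clean sample, now gives
$$\int_{a'}^{d-3h_n}\{F(z\mid v)-\tau\}\,dG(v)\le\varepsilon+o_p(1).$$
The remainder does not depend on the knots or the contamination. The left side is at least $D_+(z)-o(1)$, so this event has probability tending to 0.

*Part (b).* By continuity, choose $z'>z$ with $D_+(z')<\varepsilon$. Let $\bar g$ equal $g$ on $[0,x)$ and $\max(g,z')$ on $[x,1]$, and extend it as a constant beyond 1. Let $g_1(v)$ be the average of $\bar g$ over $[v,v+\eta]$ with respect to a smooth kernel.

Then $g_1$ is smooth and nondecreasing, $g_1\ge g$, and $g_1(x)\ge z'$. By dominated convergence,
$$\int_0^1[F\{g_1(v)\mid v\}-\tau]\,dG(v)\to D_+(z')\qquad\text{as }\eta\to0.$$

For each $v$, multiply the conditional density of the response below $g_1(v)$ by $\tau/F\{g_1(v)\mid v\}$. Spread the freed mass uniformly over $(g_1(v),g_1(v)+1)$. Then mix in, with weight $\eta$, a normal law of variance 1 whose $\tau$th quantile is $g_1(v)$.

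The new model has quantile curve $g_1$ and satisfies C2 for some constant. For small $\eta$, its total variation distance from the original model is less than $\varepsilon$. Couple the responses maximally given the $x_i$. With probability tending to 1, the two samples differ in at most $\varepsilon n$ responses, and the adversary substitutes the second for the first. Consistency then gives $T_n\to g_1(x)>z$ in probability.

For Remark 2, use instead a smooth $g_1\ge g$ that exceeds $z$ at $x$ and is close to $g$ outside a short interval. ∎

### Proof of Theorem 4

Each union bound below involves $O(n^3)$ events of probability $O(n^{-5})$.

*Rule 1.* Apply Theorem 1, whenever its conditions hold, to all levels $l\le l_1$, all cells, and all $x$ and $w$ that are multiples of $1/n$. Monotonicity of the fits extends part (b) to all $x$ and $w$, with larger constants.

Let $l_*$ be the largest $l$ with $2^{-l}\ge h_*$. Then $l_0\le l_*\le l_1$. For $l_0\le l\le l_*$ we have $\lambda(2^{-l})\le2^{-ls}$, so $\|\hat g_l-g\|_\infty\le C2^{-ls}$. If $A$ is large, the rule does not stop before $l_*$.

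Summing the accepted differences from $l_*$ onward gives $\|\hat g-g\|_\infty\le Ch_*^s$. The selected $h$ is at most $2h_*$, so (A.9) holds for $w\ge Ch_*$. The proof of Theorem 2(a) now applies.

*Rule 2.* As in Lemma A.3, we may assume that
$$\Big|\sum_{x_i\in J}\big[I\{y_i<q(x_i)\}-F_i\{q(x_i)-g(x_i)\}\big]\Big|\le C(n_J\nu)^{1/2}\tag{A.11}$$
for every quadratic polynomial $q$ and every interval $J$, where $n_J$ is the number of design points in $J$.

Let $l_*$ now be the first level at which $b\le\lambda(h)$, where $h=2^{-l_*}$. Lemma A.4 gives $h\ge ch_*$. We first show that $\hat g_{l_*}$ satisfies (7). In that argument the constants $C$ depend only on $c_0$.

By (A.6), applied with each cell as $I_{j_0}$, we may assume that
$$\|\hat g_{l_*}-g\|_\infty+\max_j\zeta_j\le C\lambda(h).$$
Put $S(J)=\sum_{x_i\in J}\psi_i^0$. For an interval of length $w\ge n^{-1/2}$, this differs from the sum in (7) by at most $\varepsilon n+3(w/h+2)\le Cnw\lambda(w)$ when $n$ is large. If $w\le h$, then (A.11) gives $|S(J)|\le Cnw\lambda(w)$.

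For $w>h$, write $H(v)=S([v,1])$ and $N_0=Cnh\lambda(h)$, so that $N_0\le Cnw\lambda(w)$. Let $\mathcal Z$ consist of 0, 1, and the closed transition intervals of the ramps that have positive coefficients in $\hat g_{l_*}$. If $v$ lies in the transition interval of $r_j$, then (A.5) and (A.11) show that $H(v)$ is within $N_0$ of $\sum_i\psi_ir_j(x_i')$. They also give $|H(1)|\le N_0$. By (4),
$$H\ge-N_0\ \text{ everywhere},\qquad|H|\le N_0\ \text{ on }\mathcal Z.$$

Endpoints of $J$ contribute at most $N_0$ each, so take $J=[v,v')$. If $v\in\mathcal Z$, then $S(J)\le2N_0$. Otherwise, $v$ lies in a component $(a,a')$ of the complement of $\mathcal Z$, on which the fit equals a constant $z$. With $d=\min(v',a')$,
$$S(J)\le S([v,d))+2N_0,\qquad S([a,d))\le2N_0.$$
If $z\le g(v)+\lambda(w)$, then (A.11) gives $S([v,d))\le Cnw\lambda(w)$. If $z>g(v)+\lambda(w)$, then, with $n'=n_{[a,v)}$,
$$S([a,v))\ge c_0n'\lambda(w)-C(n'\nu)^{1/2}\ge-C\nu/\lambda(w)\ge-Cnw\lambda(w).$$
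Both cases give $S(J)\le Cnw\lambda(w)$, and reflection gives the opposite bound. Thus (7) holds at $l_*$ when $A$ is large.

The selected fit $\hat g$ therefore satisfies (7), and its cells have length at least $ch_*$. Any $x$ lies in a subinterval of a cell, of length $ch_*$, on which $\hat g-g$ is a quadratic polynomial plus $O(h_*^s)$.

Suppose that $|\hat g(x)-g(x)|\ge A_1h_*^s$ for a large constant $A_1$. Markov's inequality gives an interval of length at least $ch_*$ on which $\hat g-g$ has constant sign and absolute value at least $A_1h_*^s/4$. By C2 and (A.11), this violates (7). Hence $\|\hat g-g\|_\infty\le Ch_*^s$.

Finally, suppose that $\hat g(x)>z=g(x+w)+A_1\lambda(w)$ for some $w\ge h_*$. Then $\hat g>z$ on $[x,x+w]$, and (A.11) with $q=z$ again contradicts (7). Windows with $w<h_*$ have $\lambda(w)>h_*^s$, so
$$\hat g(x)-g(x)\le C\min(h_*^s,R_+).$$
Reflection completes the proof. ∎
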